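# MAXIMA OF SMOOTH QUASICONVEX FUNCTIONS AND LINEAR-FRACTIONAL SUPPORTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study when the smooth pieces of a quasiconvex lower-$C^1$ function on $\mathbb R^n$ can be chosen quasiconvex. Near a noncritical point, the maxima of compact $C^{2,1}$ families of quasiconvex functions are exactly the maxima of compact families of linear-fractional functions, and they are characterized by Jensen's inequality up to a covariance term. For $n\ge2$, no class $C^{2,\alpha}$ with $\alpha<1$ can replace $C^{2,1}$, and at minimizers no finite order can. For $C^1$ pieces, we give a necessary and sufficient condition for strictly quasiconvex functions near noncritical points. This condition can fail for pseudoconvex lower-$C^\infty$ functions.

2020 *Mathematics subject classification*: primary 26B25; secondary 49J52, 90C32.

*Keywords and phrases*: quasiconvexity, pseudoconvexity, lower-$C^k$ function, approximate convexity, linear-fractional function, Jensen's inequality.

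## 1. Introduction

Functions that are locally the maximum of a compact family of $C^k$ functions, called lower-$C^k$ functions, are basic objects of nonsmooth analysis. The lower-$C^1$ functions were introduced by Spingarn [13], and they are the locally Lipschitz approximately convex functions [3]. Rockafellar [11] showed that the hierarchy stops at order two. The lower-$C^2$ and lower-$C^\infty$ functions coincide, and they are described locally by the inequality
$$f(\mathbb EX)\le \mathbb Ef(X)+C\,\mathbb E\|X-\mathbb EX\|^2$$
for finitely supported random vectors $X$. The Hölder classes between orders one and two were studied by Daniilidis and Malick [4].

Nadi and Zafarani [8, Corollaries 3.16 and 3.20] gave second-order conditions for a lower-$C^1$ function to be quasiconvex or pseudoconvex, following the smooth criteria of Crouzeix and Ferland [1]. The obvious way to produce such a function is to take a maximum of smooth *quasiconvex* functions. Do all of them arise in this way, and how smooth can the quasiconvex pieces be made?

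We have not found this question in the literature. The closest results are of two kinds. A lower semicontinuous quasiconvex function is a supremum of nondecreasing functions of linear forms [7, 10], but these pieces need not be smooth. A $C^2$ function whose Hessian is positive definite on the hyperplane orthogonal to its gradient is locally an increasing transform of a convex function, but this fails for general pseudoconvex functions, for instance for $y/(1+x)$ (see [5, 6]).

Our main result is that, near a noncritical point, the hierarchy with quasiconvex pieces also stops, exactly one order later than Rockafellar's. Pieces of class $C^{2,1}$ can always be replaced by linear-fractional ones, and the functions so obtained are described locally by
$$f(\mathbb EX)\le \mathbb Ef(X)+C\,\|\operatorname{Cov}(f(X),X)\|.$$
In particular, near a noncritical point, every $C^3$ quasiconvex function is the objective of a generalized linear-fractional program [2] with a compact set of ratios. In dimension at least two, all the Hölder classes up to $C^{2,1}$ are distinct, and at minimizers the hierarchy never stops. If the pieces are uniformly quasiconvex of order $p>2$, the sharp threshold at noncritical points is $C^{2,1-2/p}$.

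The answer to the first question is negative, even for the maximum of two analytic functions. For strictly quasiconvex functions near noncritical points, we identify the missing condition. It is approximate convexity with the distance $\|x-z\|$ in the error term replaced by $|f(x)-f(z)|$.

Section 2 fixes the notation. Section 3 contains the characterizations, their proofs and the examples that show their sharpness.

## 2. Basic definitions

We work in $\mathbb R^n$ with the Euclidean norm, and refer to [12] for background. For a locally Lipschitz function $f$, we denote its regular subdifferential by $\widehat\partial f$ and its Clarke subdifferential by $\partial_cf$. Recall that $\widehat\partial f(x)\subseteq\partial_cf(x)$, and that $\partial_cf$ is locally bounded and has closed graph. A point $\bar x$ is *noncritical* if $0\notin\partial_cf(\bar x)$. The subgradients at nearby points are then bounded away from zero.

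**Definition 2.1.** Let $V$ be open and convex. A function $f:V\to\mathbb R$ is:

(i) *quasiconvex* if its sublevel sets are convex;

(ii) *strictly quasiconvex* if $f(\lambda x+(1-\lambda)z)<\max\{f(x),f(z)\}$ whenever $x\ne z$ and $0<\lambda<1$;

(iii) *pseudoconvex* if $v\in\widehat\partial f(x)$ and $\langle v,z-x\rangle\ge0$ imply $f(z)\ge f(x)$;

(iv) *uniformly quasiconvex of order $p$*, with constant $\kappa>0$, if it is differentiable, quasiconvex and
$$f(z)\le f(x)\Longrightarrow\langle\nabla f(x),z-x\rangle\le-\kappa\|z-x\|^p;$$

(v) *approximately convex* [9] if, for every $x_0\in V$ and $\varepsilon>0$,
$$f(\lambda x+(1-\lambda)z)\le\lambda f(x)+(1-\lambda)f(z)+\varepsilon\lambda(1-\lambda)\|x-z\|$$
for all $x,z$ close enough to $x_0$ and all $\lambda\in[0,1]$.

If $g$ is continuous and quasiconvex and $v\in\widehat\partial g(x)$, then
$$g(z)\le g(x)\Longrightarrow\langle v,z-x\rangle\le0.\tag{2.1}$$
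When $g(z)<g(x)$, this applies to all points near $z$. Hence
$$v\ne0,\quad\langle v,z-x\rangle\ge0\Longrightarrow g(z)\ge g(x).\tag{2.2}$$
In particular, a locally Lipschitz quasiconvex function is pseudoconvex if all its critical points are global minimizers.

**Definition 2.2.** A function $g$ *supports* $f$ at $x$ if $g\le f$ near $x$ and $g(x)=f(x)$. A *linear-fractional* function on $V$ is a quotient of affine functions whose denominator is positive on $V$.

If a differentiable function $g$ supports $f$ at $x$, then $\nabla g(x)\in\widehat\partial f(x)$. Linear-fractional functions are quasiconvex and pseudoconvex.

**Definition 2.3.** Let $k\ge1$ be an integer and $0\le\alpha\le1$. A *compact $C^{k,\alpha}$ family* on $V$ is a family $(f_\tau)_{\tau\in T}$, with $T$ compact, whose members and their derivatives of order at most $k$ are jointly continuous on $T\times V$. If $\alpha>0$, the derivatives of order $k$ must also be $\alpha$-Hölder, with a constant independent of $\tau$. We write $C^k$ for $C^{k,0}$, and say that a family is $C^\infty$ if it is $C^k$ for every $k$.

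A function $f$ is *lower-$C^{k,\alpha}$* near $\bar x$ if $f=\max_{\tau\in T}f_\tau$ for such a family on an open convex neighborhood of $\bar x$. Lower-$C^\infty$ functions are defined in the same way. A piece $f_\tau$ is *active* at $x$ if $f_\tau(x)=f(x)$.

## 3. Characterizations of maxima of smooth quasiconvex functions

When the pieces are arbitrary, the following descriptions are known.

**Theorem 3.1** [3, 4, 11, 13]. *Let $f$ be Lipschitz near $\bar x$.*

(i) *$f$ is lower-$C^1$ near $\bar x$ if and only if it is approximately convex on a neighborhood of $\bar x$.*

(ii) *$f$ is lower-$C^{1,1}$ near $\bar x$ if and only if it is lower-$C^\infty$ near $\bar x$, if and only if $f+C\|\cdot\|^2$ is convex near $\bar x$ for some $C$.*

**Definition 3.2.** We write $f\in\mathcal Q^{k,\alpha}(\bar x)$ if, on an open convex neighborhood of $\bar x$, the function $f$ is the maximum of a compact $C^{k,\alpha}$ family of quasiconvex functions. The classes $\mathcal Q^k(\bar x)$ and $\mathcal Q^\infty(\bar x)$ are defined accordingly.

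We first treat a single piece.

**Lemma 3.3.** *Let $g$ be quasiconvex and of class $C^{2,\alpha}$ on $B(x,r)$. Suppose that $\|\nabla g\|$, $\|\nabla^2g\|$ and the $\alpha$-Hölder constant of $\nabla^2g$ are at most $M$, and that $v:=\nabla g(x)$ satisfies $\|v\|\ge m>0$. Assume that either:*

(a) *$\alpha=1$; or*

(b) *$g$ is uniformly quasiconvex of order $p>2$ with constant $\kappa$, and $\alpha=1-2/p$.*

*Then there is a vector $c$ with $\|c\|\le C$ such that*
$$g(x+h)\ge g(x)+\frac{\langle v,h\rangle}{1+\langle c,h\rangle}\qquad\text{for }\|h\|\le\rho .$$
*The constants $C,\rho>0$ satisfy $C\rho\le\frac12$ and depend only on $m,M,r$ and, in case* (b), *on $p,\kappa$.*

**Proof.** Assume that $x=0$ and $g(0)=0$. All constants below depend only on the listed quantities. Put $e:=v/\|v\|^2$ and $b:=\nabla^2g(0)e$.

Let $\|h\|\le\rho$ and $t:=g(h)$, so that $|t|\le M\rho$. The function $\sigma\mapsto g(\sigma e)$ has derivative $1+O(|\sigma|)$. For small $\rho$, there is therefore a point $z=\sigma e$ with $g(z)=t$ and $\sigma=t+O(t^2)$. At this point,
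$$\nabla g(z)=v+tb+O(|t|^{1+\alpha}).$$

In case (a), we apply (2.1) at $z$ and obtain $\langle v+tb,h-z\rangle\le K_1t^2$. In case (b), Young's inequality gives
$$\langle v+tb,h-z\rangle\le K_0|t|^{1+\alpha}\|h-z\|-\kappa\|h-z\|^p\le K_1t^2,$$
because $(1+\alpha)p/(p-1)=2$. Moreover, $\langle v+tb,z\rangle=t+O(t^2)$. In both cases, for some $K>0$,
$$\langle v,h\rangle\le t(1-\langle b,h\rangle)+Kt^2.$$

Set $\ell:=\langle v,h\rangle/(1-\langle b,h\rangle)$ and $\mu:=4K$. Decrease $\rho$ so that $|\langle b,h\rangle|\le\frac12$, $\mu|t|<1$ and $\mu|\ell|<1$. Then
$$\ell\le t+2Kt^2\le t+\frac{\mu t^2}{1-\mu t}=\frac t{1-\mu t}.$$
Solving for $t$ yields
$$t\ge\frac{\ell}{1+\mu\ell}=\frac{\langle v,h\rangle}{1+\langle\mu v-b,h\rangle}.$$
We take $c:=\mu v-b$ and decrease $\rho$ once more if necessary. □

The next theorem is the counterpart of Theorem 3.1(ii) for quasiconvex pieces.

**Theorem 3.4.** *Let $f$ be Lipschitz near a noncritical point $\bar x\in\mathbb R^n$. The following statements are equivalent.*

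(i) *$f\in\mathcal Q^{2,1}(\bar x)$.*

(ii) *$f\in\mathcal Q^\infty(\bar x)$.*

(iii) *There are an open ball $V$ centered at $\bar x$ and $C>0$, with $C\operatorname{diam}V\le\frac12$, such that every $x\in V$ admits vectors $v,c$ with $\|c\|\le C$ and*
$$f(z)\ge f(x)+\frac{\langle v,z-x\rangle}{1+\langle c,z-x\rangle}\qquad\forall z\in V.\tag{3.1}$$

(iv) *There are an open ball $V$ centered at $\bar x$ and $C>0$ such that, for every convex combination $x=\sum_i\lambda_ix_i$ of points of $V$,*
$$f(x)\le\sum_i\lambda_if(x_i)+C\Big\|\sum_i\lambda_if(x_i)(x_i-x)\Big\|.\tag{3.2}$$

*When they hold, $f$ is near $\bar x$ the maximum of a compact $C^\infty$ family of linear-fractional functions.*

*Moreover, they hold if, for some $p>2$, $f$ is near $\bar x$ the maximum of a compact $C^{2,1-2/p}$ family whose members are uniformly quasiconvex of order $p$ with a common constant.*

**Proof.** Assume (i), or the hypothesis of the last sentence. On a small ball $B(\bar x,2r)$, the pieces satisfy the bounds of Lemma 3.3 with a common $M$. If $f_\tau$ is active at $x\in B(\bar x,r)$, then $\nabla f_\tau(x)\in\partial_cf(x)$. For small $r$, it follows that $\|\nabla f_\tau(x)\|\ge m$ with a common $m>0$. Since $f\ge f_\tau$ and $f(x)=f_\tau(x)$, the lemma gives (iii) on a ball of radius $\min\{r,\rho/2\}$.

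Assume (iii), and shrink $V$ so that $f$ is Lipschitz on it. Let $D\subset V$ be a closed ball centered at $\bar x$, and let $T$ be the set of triples $(x,v,c)$ with $x\in D$ and $\|c\|\le C$ that satisfy (3.1). This set is closed. It is bounded because $v\in\widehat\partial f(x)$. The right-hand sides of (3.1), indexed by $T$, form a compact $C^\infty$ family of linear-fractional functions whose maximum on $D$ is $f$. This proves (ii) and the stated representation. Clearly (ii) implies (i).

To deduce (iv) from (iii), write (3.1) at $z=x_i$ as
$$(f(x_i)-f(x))(1+\langle c,x_i-x\rangle)\ge\langle v,x_i-x\rangle.$$
Multiply by $\lambda_i$ and sum. Since $\sum_i\lambda_i(x_i-x)=0$, we obtain (3.2).

Finally, assume (iv). Shrink $V$ so that $f$ is bounded on it and $C\operatorname{diam}V\le\frac12$. Fix $x\in V$, and let $E$ be the convex hull of the points
$$\big(z-x,\ (f(z)-f(x))(z-x),\ f(z)-f(x)\big),\qquad z\in V.$$
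The function
$$\Theta(h,q):=\inf\{r+C\|q-q'\|:(h,q',r)\in E\}$$
is finite and convex on $(V-x)\times\mathbb R^n$. By (3.2), $\Theta(0,0)\ge0$. Since $(0,0,0)\in E$, we also have $\Theta(0,q)\le C\|q\|$. Hence $\Theta(0,0)=0$, and any subgradient $(v,-c)$ of $\Theta$ at the origin satisfies $\|c\|\le C$. For $z\in V$, $h=z-x$ and $t=f(z)-f(x)$, we get
$$t\ge\Theta(h,th)\ge\langle v,h\rangle-t\langle c,h\rangle,$$
which is (3.1). □

**Corollary 3.5.** *Let $f$ be of class $C^{2,1}$ near $\bar x$, with $\nabla f(\bar x)\ne0$. The following properties, each understood on some neighborhood of $\bar x$, are equivalent:*

(i) *$f$ is quasiconvex;*

(ii) *$\langle\nabla f(x),u\rangle=0$ implies $\langle\nabla^2f(x)u,u\rangle\ge0$;*

(iii) *$f$ is the maximum of a compact $C^\infty$ family of linear-fractional functions;*

(iv) *$f$ satisfies* (3.2) *for some $C$.*

**Proof.** The equivalence of (i) and (ii) is the Crouzeix–Ferland criterion for a nonvanishing gradient (see [1] and [8, Theorem 3.10]). If (i) holds, then $f\in\mathcal Q^{2,1}(\bar x)$, with a single piece. Conversely, a maximum of quasiconvex functions is quasiconvex. Now apply Theorem 3.4. □

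Most of our examples are built by prescribing their level curves.

**Lemma 3.6.** *Let $I$ be an open interval. Let $\phi:I\times\mathbb R\to\mathbb R$ be locally Lipschitz, convex in its first variable and $\frac12$-Lipschitz in its second. Then the equation*
$$t=y+\phi(x,t)$$
*defines a locally Lipschitz function $t=f(x,y)$ on $I\times\mathbb R$ with the following properties.*

(i) *$f$ is quasiconvex and pseudoconvex, and has no critical point. It is strictly quasiconvex if every $\phi(\cdot,t)$ is strictly convex. It is locally $C^{k,\alpha}$ if $\phi$ is.*

(ii) *Let $t_i=f(x_i,y_i)$ for $i=1,2$, and let the subscript $\lambda$ denote the convex combination with weights $\lambda$ and $1-\lambda$. Then $f(x_\lambda,y_\lambda)-t_\lambda=\gamma\Delta$ for some $\gamma\in[\frac23,2]$, where*
$$\Delta:=\phi(x_\lambda,t_\lambda)-\lambda\phi(x_1,t_1)-(1-\lambda)\phi(x_2,t_2).$$

**Proof.** The difference quotients of $t\mapsto t-\phi(x,t)$ lie in $[\frac12,\frac32]$. Thus $f$ is well defined and locally Lipschitz, and its difference quotients in $y$ lie in $[\frac23,2]$. In particular, it has no critical point. The convexity assertions follow from
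$$\{f\le t\}=\{(x,y):y+\phi(x,t)\le t\}$$
and (2.2). The smoothness follows from the implicit function theorem. For (ii), observe that $f(x_\lambda,y_\lambda-\Delta)=t_\lambda$. □

We now show that both exponents in Theorem 3.4 are sharp. The obstruction already appears for a single supporting function at a single point.

**Theorem 3.7.** *Let $p>2$. In each of the following cases, there is a pseudoconvex function $f$ on a neighborhood of $0\in\mathbb R^2$, without critical points and uniformly quasiconvex of order $p$, with the stated property.*

(i) *Given $0\le\alpha<1-2/p$, $f$ is of class $C^{2,\alpha}$, and no quasiconvex function of class $C^{2,\beta}$ with $\beta>\alpha$ supports $f$ at $0$.*

(ii) *$f$ is of class $C^{1,1}$, and no quasiconvex function of class $C^2$ supports $f$ at $0$.*

**Proof.** *Construction.* Choose $\zeta\in C^\infty(\mathbb R)$ with $|\zeta|\le2$, $\zeta(u)=u$ for $|u|\le1$ and $\zeta(u)=0$ for $|u|\ge2$. Choose $P\in C^\infty(\mathbb R)$ that vanishes on $[-\frac12,\frac12]$, with $P''\ge2|\zeta''|$ and $P''(u)=0$ for $|u|\ge3$. Then $0\le P(u)\le K|u|$ for some $K$.

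Let $h_j:=2^{-j!}$. In case (i), put $\delta_j:=2^{-j}h_j^\alpha$. In case (ii), put $\delta_j:=(-1)^j$ and $\alpha:=0$. In both cases, $|\delta_j|$ is nonincreasing and $|\delta_j|=h_j^{\alpha+o(1)}$. Define
$$\phi_j(x,t):=h_j^2\Big(|\delta_j|P\Big(\frac x{h_j}\Big)+\delta_j\,\zeta\Big(\frac x{h_j}\Big)\zeta\Big(\frac t{h_j}\Big)\Big),\qquad\phi(x,t):=|x|^p+\sum_{j\ge j_0}\phi_j(x,t).$$
Each $\phi_j$ is convex in $x$, and $\nabla\phi_j=O(h_j)$ uniformly. Hence $\phi$ is $C^1$, and $|\partial_t\phi|\le\frac12$ if $j_0$ is large. Let $f$ be given by Lemma 3.6. Then $f(0)=0$ and $\nabla f(0)=(0,1)$.

*Smoothness.* The term $|x|^p$ is locally $C^{2,\alpha}$ because $p-2>\alpha$. In case (i), the $C^{0,\alpha}$ norm of $\nabla^2\phi_j$ is $O(2^{-j})$, so $\phi$ is locally $C^{2,\alpha}$.

In case (ii), the Hessians $\nabla^2\phi_j$ are uniformly bounded. Fix $(x,t)$. At most two indices satisfy $h_j/2\le|x|\le3h_j$ or $h_j\le|t|\le2h_j$. The indices with $|x|<h_j/2$ and $|t|<h_j$ form an initial segment, and for them $\phi_j$ equals $(-1)^jxt$ near the point. For all other indices, $\nabla^2\phi_j(x,t)=0$. The partial sums therefore have uniformly bounded Hessians, and $\phi$ is locally $C^{1,1}$.

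*Uniform quasiconvexity.* Suppose that $f(x,y)\le f(x_0,y_0)=t$, with both points in a fixed ball. Put
$$d:=-(y-y_0)-\partial_x\phi(x_0,t)(x-x_0).$$
We have $y-y_0\le\phi(x_0,t)-\phi(x,t)$, and $\phi(\cdot,t)-|\cdot|^p$ is convex. The uniform convexity of $|\cdot|^p$ gives $d\ge\kappa_p|x-x_0|^p$ with $\kappa_p>0$. Also, $d$ is bounded and $|y-y_0|\le d+O(|x-x_0|)$. Thus $\|(x-x_0,y-y_0)\|^p=O(d)$. The claim follows because
$$\langle\nabla f(x_0,y_0),(x-x_0,y-y_0)\rangle=-\partial_yf(x_0,y_0)\,d\le-\tfrac23d.$$

*Absence of smoother supports.* Let $g$ be a quasiconvex $C^2$ function that supports $f$ at $0$. Then $\nabla g(0)=(0,1)$. For small $t$, define $\sigma(t)$ by $g(0,\sigma(t))=t$, and put
$$a(t):=\frac{\partial_xg(0,\sigma(t))}{\partial_yg(0,\sigma(t))}.$$
Then $\sigma(t)=t+O(t^2)$, $a(0)=0$ and $a$ is $C^1$. If $g$ is $C^{2,\beta}$, then $a$ is $C^{1,\beta}$.

At the point $(x,t-\phi(x,t))$ we have $g\le f=t$. Applying (2.1) at $(0,\sigma(t))$, we obtain
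$$a(t)x\le\phi(x,t)+Ct^2\tag{3.3}$$
for all small $x$ and $t$.

Put $c_j:=\sum_{j_0\le i<j}\delta_i$. Suppose that $|x|\le h_{j-1}/2$ and $2h_j\le t\le h_{j-1}$. Then $\phi_i(x,t)=\delta_ixt$ for $i<j$, and $\phi_i(x,t)\le K|\delta_i|h_i|x|$ for $i\ge j$. Hence
$$\phi(x,t)\le c_jxt+2K|\delta_j|h_j|x|+|x|^p.\tag{3.4}$$
Let $L:=8K+4$, $t_j:=Lh_j$ and $\xi_j:=(|\delta_j|h_j)^{1/(p-1)}$. Since $h_{j-1}=h_j^{1/j}$, both (3.3) and (3.4) apply at $(\pm\xi_j,t_j)$ for large $j$. They give
$$\Big|\frac{a(t_j)}{t_j}-c_j\Big|\le\frac{|\delta_j|}4+CL\frac{h_j}{\xi_j}.$$
The inequality $\alpha<1-2/p$ is equivalent to $1-(1+\alpha)/(p-1)>\alpha$, so $h_j/\xi_j=o(|\delta_j|)$. The right-hand side is thus at most $|\delta_j|/3$ for large $j$. As $c_{j+1}-c_j=\delta_j$, we conclude that
$$\Big|\frac{a(t_{j+1})}{t_{j+1}}-\frac{a(t_j)}{t_j}\Big|\ge\frac{|\delta_j|}3.$$
The left-hand side tends to zero, which is a contradiction in case (ii). In case (i), if $g$ is $C^{2,\beta}$ with $\beta>\alpha$, the left-hand side is $O(h_j^\beta)=o(|\delta_j|)$, which is again a contradiction. □

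**Corollary 3.8.** *Let $n\ge2$, and consider only functions for which $\bar x$ is noncritical. The classes $\mathcal Q^{k,\alpha}(\bar x)$ with $k\in\{1,2\}$ and $0\le\alpha\le1$ are pairwise distinct. All the classes with $k\ge3$ coincide with $\mathcal Q^{2,1}(\bar x)$.*

**Proof.** Take $\bar x=0$. It suffices to separate the classes for $n=2$, since we can add dummy variables and restrict any representation to a plane. If $\alpha<\gamma<\beta\le1$, the function $y-|y|^{1+\gamma}$ belongs to $\mathcal Q^{1,\alpha}(0)$ and has no $C^{1,\beta}$ support at $0$. The other classes are separated by Theorem 3.7 with $p$ large. The last assertion follows from Theorem 3.4. □

Noncriticality cannot be dropped from Theorem 3.4, even for pseudoconvex functions. The proof uses flat level pieces that are not parallel, which are the classical obstruction to convexification [5, 6].

**Theorem 3.9.** *For every $s>1$, there is a pseudoconvex function $f$ on $\mathbb R^2$, with unique minimizer $0$, such that $f\in\mathcal Q^{k,\alpha}(0)$ if $k+\alpha<s$, and $f\notin\mathcal Q^{k,\alpha}(0)$ if $k+\alpha>s$.*

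**Proof.** Let $S$ be a compact convex neighborhood of $0$ whose boundary is $C^\infty$ and contains $[-1,1]\times\{1\}$. Let $A(x,y):=(x-\varepsilon y,\ \varepsilon x+y)$. For small $\varepsilon>0$, the vector $Az$ points strictly outwards at each $z\in\partial S$. The map $e^{\theta A}$ is a similarity of ratio $e^\theta$. Hence $(\theta,z)\mapsto e^{\theta A}z$ is a diffeomorphism from $\mathbb R\times\partial S$ onto $\mathbb R^2\setminus\{0\}$. Define
$$f(0):=0,\qquad f(e^{\theta A}z):=e^{s\theta}\quad\text{for }z\in\partial S.$$
The positive sublevel sets are the convex sets $e^{\theta A}S$, and $\langle\nabla f(z),Az\rangle=sf(z)>0$ for $z\ne0$. Thus $f$ is quasiconvex and pseudoconvex. By scaling, $\|D^if(z)\|\le C_i\|z\|^{s-i}$ for every $i$. So $f$ itself is $C^{k,\alpha}$ near $0$ when $k+\alpha<s$. On the flat edge,
$$\nabla f(x,1)=\Big(0,\frac s{1+\varepsilon x}\Big),\qquad|x|\le1.$$

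Suppose that $f\in\mathcal Q^{k,\alpha}(0)$ with $k+\alpha>s$. For small $r=e^\theta$, let $g$ be a piece that is active at $e^{\theta A}(0,1)$, and put $g_r(z):=r^{-s}g(e^{\theta A}z)$. On $B(0,2)$, the function $g_r$ is quasiconvex and $g_r\le f$, with equality at $(0,1)$.

By (2.2), $g_r(x,1)\ge1$. Hence $g_r$ supports $f$ along the whole segment $[-1,1]\times\{1\}$, and there
$$\partial_yg_r(x,1)=\frac s{1+\varepsilon x}.$$
The derivative of order $k-1$ of the right-hand side is nonconstant and independent of $r$. On the other hand, the oscillation of $D^kg_r$ on $B(0,2)$ is $O(r^{k+\alpha-s})$, which tends to zero. This is a contradiction. □

We turn to pieces of class $C^1$. The following result corresponds to Theorem 3.1(i).

**Theorem 3.10.** *Let $f$ be Lipschitz near a noncritical point $\bar x\in\mathbb R^n$. If $f\in\mathcal Q^1(\bar x)$, then the following condition holds on some open ball $V$ centered at $\bar x$.*

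(A) *For every $\varepsilon>0$ there is $\delta>0$ such that*
$$f(\lambda x+(1-\lambda)z)\le\lambda f(x)+(1-\lambda)f(z)+\varepsilon\lambda(1-\lambda)|f(x)-f(z)|$$
*whenever $x,z\in V$, $\|x-z\|<\delta$ and $0<\lambda<1$.*

*Conversely, if $f$ is strictly quasiconvex near $\bar x$ and* (A) *holds, then $f\in\mathcal Q^1(\bar x)$. The pieces can then be taken to be increasing $C^1$ functions of linear forms.*

**Proof.** Let $f\in\mathcal Q^1(\bar x)$. On a small ball, the gradients of the pieces are uniformly equicontinuous, and the gradients of active pieces are bounded away from zero. Let $V$ be a smaller concentric ball and fix $0<\eta<1$.

Let $g$ be active at $w\in V$, and put $v:=\nabla g(w)$. For a small vector $h$, let $h'$ be its orthogonal projection onto $v^\perp$. By (2.2), $g(w+h')\ge g(w)$. The mean value theorem between $w+h'$ and $w+h$ then gives
$$f(w+h)-f(w)\ge g(w+h)-g(w+h')\ge\langle v,h\rangle-\eta|\langle v,h\rangle|$$
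for $\|h\|<\delta$, where $\delta$ does not depend on $w$ or $g$.

Apply this at $w=\lambda x+(1-\lambda)z$. By symmetry, we may assume that $a:=\langle v,z-x\rangle\ge0$. We get
$$f(z)-f(w)\ge\lambda(1-\eta)a,\qquad f(x)-f(w)\ge-(1-\lambda)(1+\eta)a.$$
Therefore
$$J:=\lambda f(x)+(1-\lambda)f(z)-f(w)\ge-2\eta\lambda(1-\lambda)a.$$
If $J\ge0$, there is nothing to prove. If $J<0$, then $\lambda(f(z)-f(x))>f(z)-f(w)$, and so $(1-\eta)a\le f(z)-f(x)$. This proves (A) with $\varepsilon=2\eta/(1-\eta)$.

For the converse, shrink $V$ so that $f$ is Lipschitz and strictly quasiconvex on it. Let $D\subset V$ be a closed ball centered at $\bar x$. Let $\Gamma$ be the closure of the set of pairs $(x,\nabla f(x))$, where $x\in D$ is a point of differentiability. By Rademacher's theorem, the compact set $\Gamma$ projects onto $D$.

For $(x,v)\in\Gamma$ and $z\in D$, write $a:=\langle v,z-x\rangle$ and $t:=f(z)-f(x)$. Fix $0<\varepsilon\le\frac12$. Letting $\lambda\to1$ in (A) at points of differentiability, and then passing to the closure, we find that $a\le t+\varepsilon|t|$ if $\|z-x\|<\delta$. Thus
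$$t\ge a-2\varepsilon|a|\qquad\text{if }\|z-x\|<\delta.\tag{3.5}$$

If $a=0$ and $z\ne x$, then $t>0$. Otherwise, strict quasiconvexity would give $f<f(x)$ on the open segment from $x$ to $z$, contrary to (3.5). By compactness, there is $\sigma>0$ such that $\|z-x\|\ge\delta$ and $|a|\le\sigma$ imply $t\ge\sigma\ge a$. Consequently, the inequality in (3.5) holds whenever $|a|\le\sigma$, whatever the distance from $x$ to $z$.

Since $\varepsilon$ is arbitrary, there are $r_0>0$ and a continuous nondecreasing function $\omega:[0,\infty)\to[0,\frac14]$, with $\omega(0)=0$, such that $t\ge a-|a|\omega(|a|)$ whenever $|a|\le r_0$. As in the usual smooth description of regular subgradients [12, Proposition 8.5], we integrate the modulus and set
$$\psi(a):=a-\int_0^{2|a|}\omega(u)\,du.$$
Then $\psi$ is $C^1$, $\psi(0)=0$, $\psi'\ge\frac12$ and $\psi(a)\le a-|a|\omega(|a|)$. On a sufficiently small closed ball $D'$ centered at $\bar x$,
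$$f(z)=\max\{f(x)+\psi(\langle v,z-x\rangle):(x,v)\in\Gamma,\ x\in D'\}.$$
This is the required representation. □

Condition (A) does not follow from approximate convexity and strict quasiconvexity.

**Example 3.11.** *A strictly quasiconvex, pseudoconvex, lower-$C^\infty$ function without critical points that is not in $\mathcal Q^1(0)$.*

Let $q(u,s):=1+(u+s/4)^2-u^2$. On the boundary of the square $[-2,2]^2$, we have $q<u^2+|s|$. Define
$$R(u,s):=\max\{0,\ q(u,s)-u^2-|s|\}$$
on this square, and $R:=0$ outside it. The function $\Psi:=u^2+|s|+R$ is locally either $u^2+|s|$ or $\max\{u^2+|s|,q\}$. Hence $\Psi$ is convex in $u$ and $\frac54$-Lipschitz in $s$, and $\Psi+u^2$ is jointly convex.

With $a_j:=2^{-j}$ and $\ell_j:=a_j/8$, put
$$3\phi(x,t):=\frac32x^2+|t|+\sum_{j\ge1}\ell_j^2R\Big(\frac{x-a_j}{\ell_j},\frac t{\ell_j^2}\Big).$$
The summands are supported in disjoint rectangles. On the $j$th rectangle, in the variables $u=(x-a_j)/\ell_j$ and $s=t/\ell_j^2$, the function $3\phi$ equals $\ell_j^2(\Psi+u^2/2)$ plus an affine function of $x$. Arguing first with finite sums, we see that $\phi-x^2/6$ is convex in $x$, that $\phi+x^2/6$ is jointly convex, and that $\phi$ is $\frac5{12}$-Lipschitz in $t$.

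The function $f$ of Lemma 3.6 is therefore strictly quasiconvex and pseudoconvex, and has no critical point. By part (ii) of that lemma, $f+x^2/3$ is convex. So $f$ is lower-$C^\infty$.

Consider the two points of the graph of $f$ that correspond to $(u,s)=\pm(-\frac18,\frac12)$ in the $j$th rectangle. The function $\Psi+u^2/2$ equals $1-\frac1{128}$ at both and equals $1$ at $(0,0)$. For $\lambda=\frac12$, Lemma 3.6(ii) gives
$$f(x_\lambda,y_\lambda)-t_\lambda\ge\frac23\cdot\frac{\ell_j^2}{384}=\frac{|t_1-t_2|}{576}.$$
Both points tend to the origin as $j\to\infty$. Thus (A) fails on every ball centered at $0$, and $f\notin\mathcal Q^1(0)$.

Strict quasiconvexity is needed in the converse part of Theorem 3.10.

**Example 3.12.** For $|x|<\frac12$, let
$$f(x,y):=\max\Big\{\frac y{1-x^2},\ \frac y{1+x^2}\Big\}.$$
This is the function of Lemma 3.6 for $\phi(x,t)=x^2|t|$. It is pseudoconvex and has no critical point. By convexity of $x^2$ and $|t|$,
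$$\Delta\le-\lambda(1-\lambda)(x_1^2-x_2^2)(|t_1|-|t_2|)\le\lambda(1-\lambda)|x_1-x_2||t_1-t_2|.$$
Hence (A) holds with $\delta=\varepsilon/2$.

Suppose that $f\in\mathcal Q^1(0)$, with a representation on a neighborhood of $[-r,r]^2$, and fix $0<a<r$. Choose pieces that are active at $(a,1/j)$. Their gradients there equal $\nabla f(a,1/j)$. By compactness of the family, some piece $g$ satisfies
$$g(a,0)=0,\qquad\nabla g(a,0)=\Big(0,\frac1{1-a^2}\Big).$$
By (2.2) and the inequality $g\le f$, we have $g(x,0)=0$ for $|x|\le r$. Comparing one-sided derivatives in $y$ shows that $\partial_yg(x,0)>0$, and that $w(x):=1/\partial_yg(x,0)$ satisfies $|w(x)-1|\le x^2$.

In a thin strip around this segment, the level set $\{g=t\}$ is, for small $t$, the graph of a concave function $tw(x)+o(t)$. Letting $t\to0$ from both sides shows that $w$ is both concave and convex. An affine function with $|w(x)-1|\le x^2$ is identically $1$. This contradicts $w(a)=1-a^2$, so $f\notin\mathcal Q^1(0)$.

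**Remark 3.13.** Examples 3.11 and 3.12 show that the lower-$C^1$ pseudoconvex functions considered in [8] cannot all be obtained as maxima of compact families of smooth quasiconvex functions. We have not characterized $\mathcal Q^1(\bar x)$ without strict quasiconvexity, nor the classes strictly between $\mathcal Q^1(\bar x)$ and $\mathcal Q^{2,1}(\bar x)$, nor any of these classes at critical points.
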